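# Accordia Revisited: A Short Proof of a Corrected Regret Theorem for Cloud Configuration Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Accordia selects cloud configurations by a price-weighted Gaussian-Process Upper Confidence Bound (GP-UCB) rule with a deadline test. For $N$ configurations in $\mathbb R^d$ and fixed prices, its main theorem asserts regret $O(\sqrt{\log(\delta N)\,T(\log T)^{d+1}})$ and no missed deadline, with probability at least $1-1/\delta$. We give a short, self-contained proof of exactly this regret bound for the optimistic form of the test. We assume a centered squared exponential prior, Gaussian noise, a search space of bounded diameter and prices bounded below. The constant is independent of $N$, $\delta$ and $T$. The proof uses one determinant, one geometric series and two Gaussian union bounds. The deadline claim holds for the runs selected under the cautious form of the test. This distinction is necessary, since no algorithm satisfies both claims unconditionally.

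## CCS CONCEPTS

• **Mathematics of computing** → *Stochastic processes*; • **Theory of computation** → *Online learning algorithms*.

## KEYWORDS

Gaussian-Process UCB, Regret, Squared exponential kernel, Cloud configuration

## 1 INTRODUCTION

Each run of a recurring cloud job reveals something about the configuration on which it ran. Accordia [1] uses these observations to maximize the job's speed per unit price, subject to a deadline. Its main guarantee, Theorem 4.1 of [1], makes two claims, each with probability at least $1-1/\delta$. The first is that the regret after $T$ runs, over $N$ configurations in $\mathbb R^d$, is

$$O\Big(\sqrt{\log(\delta N)\,T(\log T)^{d+1}}\Big). \tag{1}$$

The second is that every run meets the deadline. The logarithmic dependence on $N$ is essential to the value of (1), because there may be thousands of configurations.

A complete proof faces three obstacles. Firstly, the argument in [1] imports its hardest step, a bound on the maximum information gain of the kernel. Secondly, its final estimate, Eq. (22) there, contains $\log(\delta NT^2)$ where (1) has $\log(\delta N)$. Thirdly, [1] states the deadline test in two ways. Its Eq. (9) tests a lower confidence bound, while its Remark 3 tests an upper one. The proof uses the former to meet the deadline and the latter to admit the optimum.

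In this paper, one elementary inequality removes the first two obstacles. It bounds a sum of posterior variances in terms of the squared distances from the sampled points to any chosen center. Applying it twice, centered at the optimum, gives (1).

The third obstacle cannot be removed: **the two printed claims are false when taken together** (Proposition 3.1). We therefore prove each for the test to which it belongs. In the model of Section 3.1, the upper test gives (1) with no further condition. The lower test gives the deadline for every run it selects, and gives (1) over the rounds in which it admits the optimum.

Section 2 reviews earlier proofs and Section 3 fixes the model. Section 4 contains the entire proof of the main theorem and an extension to time-varying prices. Section 5 concludes.

## 2 RELATED WORK

Srinivas et al. [2] introduced the analysis that [1] follows. We keep their confidence event, their optimism step and their comparison of posterior variances with a determinant, and we reprove all three. They bound the determinant through submodularity and operator spectra, building on Seeger et al. [3], whose bound is a sum of logarithms over eigenvalues.

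Later proofs approximate the kernel by one of low rank. Vakili et al. [4] truncate the Mercer expansion, assuming uniformly bounded eigenfunctions. Altschuler et al. [5] truncate the Taylor features of Cotter et al. [6] to bound the effective dimension, and Jézéquel et al. [7] pass from there to the determinant. Janz et al. [8] obtain sharp rates for broad classes of kernels from a low-rank approximation, an effective-dimension bound and an integral identity. These are the shortest routes we know. We use the same Taylor features, but replace the truncation and the subsequent steps by a form of Hadamard's inequality and a geometric series.

Inserting any of these worst-case bounds into [2] leaves the second obstacle in place. Iwazaki [9], following Scarlett [10], saves logarithmic factors because the queries concentrate near the maximizer. Takeno and Iwazaki [11] simplify that argument. Zheng [12] localizes in expectation and separates the local level of the function from its variation. The idea of localization, and of that separation, belongs to these works. They obtain better rates in $T$ for an unweighted objective on a cube, using sample-path geometry or counts of near-optimal cells. On a finite set, we need only the boundedness of the Gaussian density. Atsidakou et al. [13] also exploit the rarity of small gaps under a prior.

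Both deadline tests have precedents. Cautious sets appear in safe optimization [14], and optimistic sets with cumulative violation bounds appear in [15]. Proposition 3.1 is an instance of the known conflict between safety and exploration; see, for example, [16].

## 3 ANALYTICAL MODEL

### 3.1 Online Selection under Fixed Pricing

Let $\mathcal X\subset\mathbb R^d$ have $N\ge2$ points and diameter at most $R$, where $R\ge1$. A bounded domain is also required by the information-gain estimate quoted in [1]. The speed $f$ is a centered Gaussian process on $\mathcal X$ with kernel

$$k(x,x')=e^{-\|x-x'\|^2/2}.$$

Other length scales and amplitudes reduce to this one by rescaling. The prices $p(x)\ge p_{\min}>0$ are known and nonrandom. Round $t$ reveals $y_t=f(x_t)+\epsilon_t$. The noises are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of each other and of $f$.

A configuration meets the deadline if $f(x)\ge\tau:=1/T_{\max}$. Let $x^*$ maximize $f/p$ among such configurations, and define

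$$\mathrm{Reg}_T=\sum_{t=1}^T\left(\frac{f(x^*)}{p(x^*)}-\frac{f(x_t)}{p(x_t)}\right).$$

If no configuration meets the deadline, regret is undefined and statements about it are vacuous.

Given the first $t$ rounds, $f(x)$ is Gaussian with mean and variance

$$\mu_t(x)=\boldsymbol k_t(x)^\top(K_t+\sigma^2I)^{-1}\boldsymbol y_t,\qquad \sigma_t^2(x)=1-\boldsymbol k_t(x)^\top(K_t+\sigma^2I)^{-1}\boldsymbol k_t(x).$$

Here $\boldsymbol k_t(x)=(k(x_s,x))_{s\le t}$, $K_t=(k(x_r,x_s))_{r,s\le t}$ and $\boldsymbol y_t=(y_s)_{s\le t}$, with $\mu_0=0$ and $\sigma_0=1$. For $\delta>1$, put

$$\beta_t=2\log\frac{Nt^2\pi^2\delta}{6},\qquad U_t=\mu_{t-1}+\sqrt{\beta_t}\,\sigma_{t-1},\qquad L_t=\mu_{t-1}-\sqrt{\beta_t}\,\sigma_{t-1}.$$

Accordia starts from a fixed $x_1$. For $t\ge2$ it selects

$$x_t\in\arg\max_{x\in\mathcal X_t}\ U_t(x)/p(x), \tag{2}$$

where the admitted set $\mathcal X_t$ comes from one of two tests:

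- **Optimistic test** (Remark 3 of [1]): $\mathcal X_t=\{x:U_t(x)\ge\tau\}$.
- **Cautious test** (Eq. (9) of [1]): $\mathcal X_t=\{x:L_t(x)\ge\tau\}$.

Ties are broken in a fixed order. If $\mathcal X_t$ is empty, we let the algorithm rerun $x_1$.

### 3.2 The Conflict between Regret and Deadlines

**Proposition 3.1.** *Let $\mathcal X=\{a,b\}$, $p\equiv1$ and $x_1=a$. There is $c_0>0$ such that, for every algorithm and every $T$, the following event has probability at least $c_0$: the configuration $a$ meets the deadline, yet either one of the first $T$ runs misses it or $\mathrm{Reg}_T\ge T$.*

The proof is in Appendix A. Taking $\delta>2/c_0$ and then $T$ large refutes the printed pair of claims. The failure occurs even when the initial configuration is safe.

## 4 REGRET ANALYSIS OF ACCORDIA

Throughout, $A\lesssim B$ means $A\le CB$ for a constant $C$ depending only on $d$, $R$ and $\sigma$.

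### 4.1 Insights of the Proof

We evaluate one determinant in two ways. Adding one observation at a time produces the posterior variances. Adding one Taylor monomial at a time produces a geometric series. Every nonconstant monomial vanishes at the center of the expansion, so the series is small when the samples lie near that center. We choose $x^*$ as the center, because distant configurations are unlikely to be nearly tied with it.

### 4.2 The Fixed Price Case

**Theorem 4.1.** *Assume the model of Section 3.1, and let*

$$B_T=\frac{C}{p_{\min}}\sqrt{\log(\delta N)\,T(\log T)^{d+1}},$$

*where $C$ is a suitable constant depending only on $d$, $R$ and $\sigma$. With probability at least $1-1/\delta$, rule (2) satisfies the following for all $T\ge2$.*

*(a) Under the optimistic test, $\mathrm{Reg}_T\le B_T$.*

*(b) Under the cautious test, $f(x_t)>\tau$ whenever $t\ge2$ and $\mathcal X_t\ne\emptyset$. Moreover, round 1 and the rounds $2\le t\le T$ with $x^*\in\mathcal X_t$ have total regret at most $B_T$.*

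In particular, (b) gives both conclusions whenever the optimum is admitted in every round, as the proof in [1] supposes.

**Proof.** *Step 1: a variance inequality.* We claim that for any $x_1,\dots,x_T,z\in\mathcal X$ and any $S\subseteq\{1,\dots,T\}$,

$$\sum_{t\in S}\sigma_{t-1}^2(x_t)\lesssim\log T+\log^{d+1}(e+W),\qquad W=\sum_{t\in S}\|x_t-z\|^2. \tag{3}$$

Both sides depend only on the points, so we treat the points as nonrandom. Translate them so that $z=0$, and let $K=(k(x_s,x_t))_{s,t\in S}$.

The squared $L^2$ distance from $y_t$ to the span of $y_1,\dots,y_{t-1}$ is $\sigma^2+\sigma_{t-1}^2(x_t)$. Discarding the observations outside $S$ can only increase this distance. The Gram matrix of $(y_t)_{t\in S}$ is $\sigma^2I+K$, so Gram–Schmidt gives

$$\log\det(I+\sigma^{-2}K)\ge\sum_{t\in S}\log\big(1+\sigma^{-2}\sigma_{t-1}^2(x_t)\big)\ge\log(1+\sigma^{-2})\sum_{t\in S}\sigma_{t-1}^2(x_t). \tag{4}$$

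The last step uses concavity and $0\le\sigma_{t-1}^2\le1$.

For an upper bound, expand $e^{\langle x,x'\rangle}$ over multi-indices $\alpha\in\mathbb N_0^d$:

$$\sigma^{-2}K=\sum_\alpha v_\alpha v_\alpha^\top,\qquad v_\alpha=\left(\frac{e^{-\|x_t\|^2/2}\,x_t^\alpha}{\sigma\sqrt{\alpha!}}\right)_{t\in S}.$$

If $A\succeq I$, then $\det(A+vv^\top)=(1+v^\top A^{-1}v)\det A\le(1+\|v\|^2)\det A$. Adding the terms one at a time and passing to the limit yields

$$\log\det(I+\sigma^{-2}K)\le\sum_\alpha\log(1+\|v_\alpha\|^2). \tag{5}$$

The term $\alpha=0$ is at most $\log(1+T/\sigma^2)$. For $\alpha\ne0$, use $x_t^{2\alpha}\le\|x_t\|^2R^{2|\alpha|}$ and $(eR^2)^j/j!\le e^{eR^2}$ to get

$$\|v_\alpha\|^2\le cWe^{-|\alpha|}\le e^{m-|\alpha|},\qquad\text{where } c=\sigma^{-2}e^{deR^2},\quad m=\log(e+cW).$$

Since $m\ge1$, we have $\log(1+u)\le m\log(1+u^{1/m})\le mu^{1/m}$ for $u\ge0$. Hence

$$\sum_{\alpha\ne0}\log(1+\|v_\alpha\|^2)\le m\sum_\alpha e^{1-|\alpha|/m}=\frac{em}{(1-e^{-1/m})^d}\le em(m+1)^d,$$

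where we used $1-e^{-u}\ge u/(1+u)$. Together with (4) and (5), this proves (3).

*Step 2: two union bounds.* Let $Z$ be standard normal. Since $\beta_t\ge2$,

$$\Pr\{|Z|>\sqrt{\beta_t}\}\le\sqrt{2/(\pi\beta_t)}\;e^{-\beta_t/2}\le0.6\,e^{-\beta_t/2}.$$

Apply this to the posterior of each $f(x)$ in each round. As $\sum_tNe^{-\beta_t/2}=1/\delta$, with probability at least $1-0.6/\delta$,

$$L_t(x)\le f(x)\le U_t(x)\qquad\text{for all }x\in\mathcal X,\ t\ge1. \tag{6}$$

Next, for $x\ne z$, the gap $\rho(x,z)=\frac{p(x)}{p(z)}f(z)-f(x)$ is a centered Gaussian under the prior. Its variance is at least

$$\mathrm{Var}\big(f(x)\mid f(z)\big)=1-e^{-\|x-z\|^2}\ge\frac{\|x-z\|^2}{2R^2}.$$

Use $\Pr\{|Z|\le\eta\}\le0.8\eta$ with $\eta=1/(2\delta N^2)$, and sum over the pairs. With probability at least $1-0.4/\delta$,

$$\|x-z\|\le3R\delta N^2\,|\rho(x,z)|\qquad\text{for all }x,z\in\mathcal X. \tag{7}$$

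From now on, assume (6), (7) and the almost sure event that no $f(x)$ equals $\tau$. These hold together with probability at least $1-1/\delta$.

*Step 3: optimism.* Under the cautious test, $x_t\in\mathcal X_t$ implies $f(x_t)\ge L_t(x_t)\ge\tau$, which proves the deadline claim. Under the optimistic test, $U_t(x^*)\ge f(x^*)\ge\tau$, so $x^*$ is always admitted. For both tests, it remains to bound the regret of round 1 and of the rounds in

$$S=\{2\le t\le T:\ x^*\in\mathcal X_t,\ \rho_t>0\},\qquad\text{where }\rho_t=\rho(x_t,x^*).$$

Round $t$ has regret $\rho_t/p(x_t)$, and (6) at $t=1$ gives $|f|\le\sqrt{\beta_1}$. By Cauchy–Schwarz, the regret in question is at most

$$\frac{2\sqrt{\beta_1}+\sqrt{TQ}}{p_{\min}},\qquad\text{where }Q=\sum_{t\in S}\rho_t^2. \tag{8}$$

For $t\in S$, (6) and (2) give $f(x^*)/p(x^*)\le U_t(x^*)/p(x^*)\le U_t(x_t)/p(x_t)$. Thus

$$\rho_t\le U_t(x_t)-f(x_t)\le2\sqrt{\beta_T}\,\sigma_{t-1}(x_t). \tag{9}$$

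Now take $z=x^*$ in (3) and (7). We obtain

$$Q\lesssim\beta_T\big(\log T+\log^{d+1}(e+W)\big),\qquad W\lesssim\min\{T,\ \delta^2N^4Q\}. \tag{10}$$

*Step 4: using (10) twice.* Put $\lambda=\log(\delta N)$. Then $\beta_1\lesssim\lambda$ and $\beta_T\lesssim\lambda+\log T$, and both $\lambda$ and $\log T$ are at least $\log2$. By (8), it suffices to show $Q\lesssim\lambda(\log T)^{d+1}$.

The bound $W\lesssim T$ gives $Q\lesssim\beta_T(\log T)^{d+1}$, which settles the case $\log T\le\lambda$.

If $\log T>\lambda$, the same bound gives $Q\lesssim(\log T)^{d+2}$. The other bound on $W$ then gives $\log(e+W)\lesssim\lambda+\log(1+\log T)$. Substitute this into (10), and use $\log^{d+1}(1+u)\lesssim u$ and $d\ge1$:

$$Q\lesssim(\log T)\big(\log T+\lambda^{d+1}\big)\lesssim\lambda(\log T)^{d+1}.\qquad\square$$

**Remark 1.** *The optimistic test also controls deadline misses on average. On (6), each run selected by (2) satisfies $\tau-f(x_t)\le U_t(x_t)-f(x_t)\le2\sqrt{\beta_T}\,\sigma_{t-1}(x_t)$. By (3) and Cauchy–Schwarz, the shortfalls $(\tau-f(x_t))_+$ of these runs sum to $O(\sqrt{\beta_TT(\log T)^{d+1}})$.*

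**Remark 2.** *Before its precise bound (1), the theorem in [1] informally announces a rate of order $\sqrt{T\log T}$. For fixed $\mathcal X$ and $\delta$ this also follows, over the same rounds. If $h$ is the least distance between configurations, (7) gives $\rho_t\ge h/(3R\delta N^2)$ on $S$. Hence $\sum_{t\in S}\rho_t\le3R\delta N^2Q/h$, which is polylogarithmic in $T$.*

### 4.3 Extension to the Time-varying Price Case

Let the prices form a nonrandom sequence $p_t$, and replace $p$ in (2) by a prediction $\bar p_t$ computed from the past. Let $x_t^*$ maximize $f/p_t$ among the configurations that meet the deadline. The dynamic regret of round $t$ is $f(x_t^*)/p_t(x_t^*)-f(x_t)/p_t(x_t)$.

**Theorem 4.2.** *Fix $T\ge2$. Suppose that all true and predicted prices are at least $p_{\min}$, and that $|\bar p_t-p_t|\le T^{-1/2}$ on $\mathcal X$ for $2\le t\le T$. Then Theorem 4.1 holds at horizon $T$ for dynamic regret, with $x_t^*$ in place of $x^*$ and*

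$$B_T=C'\sqrt{\beta_T\,T\min\{(\log T)^{d+1},\ N\log T\}},$$

*where $C'$ depends only on $d$, $R$, $\sigma$ and $p_{\min}$.*

The proof is in Appendix B. The first term of the minimum gives the bound that Appendix C of [1] derives. The rate (1), which is also printed in Theorem 4.2 of [1], follows when $T\le\delta N$. It follows for all $T$ if the constant may depend on $N$. For time-varying prices, we do not claim (1) uniformly in both $N$ and $T$.

## 5 CONCLUSION

Under the optimistic test, Accordia's fixed-price regret bound follows at its printed rate from the variance inequality (3) and two union bounds. The proof needs no entropy calculation, spectral estimate, low-rank approximation or sample-path regularity. The cautious test meets the deadline in the runs it selects, and no algorithm offers both guarantees unconditionally.

## A PROOF OF PROPOSITION 3.1

**Proof.** Let $E=\{\tau<f(a)\le\tau+1\}$, and let $F$ be the event that $b$ is run by round $T$. Until it first runs $b$, the algorithm sees only noisy values of $f(a)$. Hence $F$ and $f(b)$ are conditionally independent given $f(a)$.

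Given $f(a)$, the value $f(b)$ is Gaussian with a fixed positive variance, and its mean is bounded on $E$. So there is $q>0$ such that, on $E$, each of the events $f(b)<\tau$ and $f(b)>\tau+2$ has conditional probability at least $q$.

On $E\cap F$, the first event causes a missed deadline. On $E\setminus F$, the second causes regret at least $T$. The total probability is at least $q\Pr(E\cap F)+q\Pr(E\setminus F)=q\Pr(E)$, which we take as $c_0$. □

## B PROOF OF THEOREM 4.2

**Proof.** Work on the event (6). The deadline claim, and the admission of $x_t^*$ under the optimistic test, follow as in Step 3. Round 1 costs at most $2\sqrt{\beta_1}/p_{\min}$.

Since $|f|\le\sqrt{\beta_1}$, replacing $p_t$ by $\bar p_t$ changes each value of $f/p_t$ by at most $\sqrt{\beta_1/T}/p_{\min}^2$. Apply the argument for (9) with the prices $\bar p_t$. A round $t\ge2$ with $x_t^*\in\mathcal X_t$ then costs at most

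$$\frac{2\sqrt{\beta_T}\,\sigma_{t-1}(x_t)}{p_{\min}}+\frac{2\sqrt{\beta_1/T}}{p_{\min}^2}.$$

By (3), $\sum_{t\le T}\sigma_{t-1}^2(x_t)\lesssim(\log T)^{d+1}$. Also, $K_T$ has rank at most $N$ and trace $T$, so $\log\det(I+\sigma^{-2}K_T)\le N\log(1+T/\sigma^2)$. By (4), the same sum is therefore $\lesssim N\log T$. Summing the costs and applying Cauchy–Schwarz gives the bound. □
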